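\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\pen}{pen}
\newcommand{\Sp}{\mathbb S^{d-1}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathbb L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}

\title{Anisotropic density estimation for directional data\\ and the travelling salesman problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We estimate a bounded density on $\Sp$, $d\ge3$, which has smoothness $s_{ij}$ under rotations of the coordinate plane $(i,j)$, the pairs with $s_{ij}>0$ forming a connected graph. We find the order of the minimax risk when smoothness and loss are measured in the same $\LL_p$ norm, $1\le p<\infty$. The Euclidean sum of inverse smoothnesses is replaced by the value of a linear program over spanning trees, and logarithmic factors can appear. For $p=2$ and smoothness above an explicit threshold, this value is the Held--Karp bound for a travelling salesman path through $d$ cities. For $p=2$, a kernel estimator with a data-driven bandwidth matrix attains the minimax order, for every smoothness matrix below the order of the kernel and every orientation of the axes.
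\end{abstract}

\section{Introduction}

Kernel estimators for directional data go back to \cite{Hall} and \cite{Bai}. They depend on the angle between two points through one scalar bandwidth. Pham Ngoc \cite{Pham} proved an oracle inequality for the choice of this bandwidth by the Penalized Comparison to Overfitting (PCO) of \cite{Lacour}. Adaptive rates are also known for needlet and spectral estimators, on the sphere and on more general spaces \cite{Baldi,Clean,Klopp}. All these results concern rotation invariant classes. Yet a density may vary quickly with latitude and slowly with longitude, around an axis that is not known. In Euclidean space, exploiting such anisotropy is a main purpose of modern bandwidth selection \cite{GL1,GL2,Lacour}, including with unknown axes \cite{Ammous,Rebelles}. For bounded densities on a cube, with smoothness $s_i$ in the $i$th variable measured in $\LL_p$, the $\LL_p$ rate is $n^{-1/(2+Q)}$ with $Q=\sum_i1/s_i$, whatever $p$. To our knowledge the spherical counterpart of this result has not been obtained.

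On $\Sp$ the role of the coordinate translations is played by the rotations of the coordinate planes, which define the modulus of smoothness of Dai and Xu \cite{Dai}. We give each plane its own smoothness $s_{ij}$. There are $d(d-1)/2$ planes for $d-1$ dimensions. The rotations do not commute, and the directions in which they move a point degenerate on the great subspheres $\{x_i=0\}$. For these reasons the rate cannot be read off in a chart.

We determine the minimax $\LL_p$ risk over these classes up to constants, for bounded densities, $1\le p<\infty$, and every matrix $(s_{ij})$ whose positive entries form a connected graph. To describe the answer for $p=2$, view the coordinates as $d$ cities joined by roads of lengths $1/s_{ij}$. If, for instance, all $s_{ij}$ exceed $(d-2)/2$, the minimax mean integrated squared error (MISE) has order
\[
\Big(\frac{(\log n)^\kappa}{n}\Big)^{2/(2+Q)}.
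\]
Here $Q$ is the Held--Karp relaxation \cite{Held} of the length of the shortest route through all the cities, and $\kappa$ is the dimension of the set of its optimal Lagrange multipliers. The exponent $Q$ can be almost twice the one suggested by the smoothness at a typical point. Already on $\mathbb S^2$, a logarithm is present for generic smoothness when $p=2$, and the exponent depends on $p$. We then construct a kernel estimator with a bandwidth matrix, and select this matrix and the axes by PCO. It attains the minimax MISE up to a constant, for all smoothness below the order of the kernel. We prove adaptation only for $p=2$.

We borrow several ideas from the analysis of noncommuting vector fields. Measuring a ball by a maximal determinant, and the method of proof of Proposition \ref{geo}, come from Nagel, Stein and Wainger \cite{NSW}. Proposition \ref{transfer} is a version, for rotations and arbitrary smoothness, of H\"ormander's commutator estimate \cite{Hor}; see \cite{Bruno} for related function spaces on Lie groups. The integral of an inverse ball volume appears in the eigenvalue bound of Fefferman and Phong \cite{FP}. Weyl laws with a power and a logarithm are proved in \cite{CHT} for analytic sub-Riemannian structures, including the Grushin structure on $\mathbb S^2$. The oracle inequality follows the scheme of \cite{Lacour,Pham}.

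Section \ref{estimation} describes the estimator and Section \ref{rates} states the results. Section \ref{examples} works out examples. The proofs are in Section \ref{proofs}, and three auxiliary lemmas are in the Appendix.

\medskip
\textbf{Notations.} We write $\sigma$ for the uniform probability on $\Sp$. Densities, the norms $\|\cdot\|_p$ and the scalar product $\langle\cdot,\cdot\rangle$ refer to $\sigma$, and $\|\cdot\|=\|\cdot\|_2$. The set of pairs $e=ij$ with $1\le i<j\le d$ is $\cE$. A \emph{tree} is a spanning tree $T\subset\cE$ of $\{1,\dots,d\}$, and $\deg_T(i)$ is the degree of $i$ in $T$. With $(\mathbf u_i)$ the canonical basis of $\R^d$, we set
\[
A_{ij}=\mathbf u_i\mathbf u_j^\top-\mathbf u_j\mathbf u_i^\top,\qquad R_{ij}(\theta)=\exp(\theta A_{ij}).
\]
For a skew matrix $A$, $\partial_Af$ is the derivative of $f\circ\exp(\theta A)$ at $\theta=0$. For $a\in\R_+^d$ we put $|a|=\sum_ia_i$. Constants in $\lesssim$ and $\asymp$ may depend on $d$, $p$, the kernel and the parameters of the class, but not on $n$, the bandwidth or the particular density.

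\section{Estimation procedure}\label{estimation}

The sample $X_1,\dots,X_n$, $n\ge2$, is i.i.d.\ with density $f$ on $\Sp$, and $d\ge3$.

\subsection{Smoothing by rotations}

\textbf{Assumption 1.} Let $\ell\ge1$ be an integer and $\varepsilon_d=1/(8d^3)$. For a bounded probability density $K_0$ supported in $[-\varepsilon_d/\ell,\varepsilon_d/\ell]$,
\[
K(t)=\sum_{j=1}^\ell(-1)^{j+1}\binom{\ell}{j}\frac1jK_0\Big(\frac tj\Big).
\]
This is a standard kernel of order $\ell$, see \cite{GL1}.

A \emph{bandwidth matrix} is a symmetric $d\times d$ matrix $h$ such that
\begin{equation}\label{adm}
h_{ii}=1,\qquad 0<h_{ij}\le1,\qquad h_{ik}\ge h_{ij}h_{jk}\quad\text{for all }i,j,k.
\end{equation}
The last condition reflects the relation $[A_{ij},A_{jk}]=A_{ik}$. With products taken in a fixed order, set
\[
R_h(t)=\prod_{e\in\cE}R_e(h_et_e),\qquad W_hf(x)=\int_{\R^{\cE}}f(R_h(t)x)\prod_{e\in\cE}K(t_e)\,dt .
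\]
The size of the smoothing window at $x$ turns out to be
\begin{equation}\label{V}
V_h(x)=\max_{T\text{ tree}}\ \prod_{e\in T}h_e\ \prod_{i=1}^d|x_i|^{\deg_T(i)-1}\qquad(0^0=1).
\end{equation}
For fixed $h$ it is bounded away from zero, as the star centred at the largest coordinate of $x$ shows. By Proposition \ref{geo}(i) below, $W_hf(x)=\int K_h(x,y)f(y)\sigma(dy)$ for a jointly measurable kernel $K_h$. By that proposition and the rotation invariance of $\sigma$, we can choose it so that for all $x,y$
\begin{equation}\label{schur}
|K_h(x,y)|\lesssim\frac1{V_h(x)},\qquad \int|K_h(x,z)|\,\sigma(dz)\lesssim1,\qquad\int|K_h(z,y)|\,\sigma(dz)\lesssim1 .
\end{equation}

\subsection{Family of anisotropic kernel estimators}

For a pair $m=(h,U)$, where $U\in SO(d)$ specifies the axes, let
\[
k_m(x,y)=K_h(U^\top x,U^\top y)\,\one\{nV_h(U^\top x)\ge1\},\qquad \hat f_m(x)=\frac1n\sum_{i=1}^nk_m(x,X_i),
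\]
and $f_m=\E\hat f_m$. Thus the estimator vanishes where the window is too small to be expected to contain data.

Let $\mathcal H$ be the set of bandwidth matrices whose entries are integer powers of $1/2$ not smaller than $1/n$. Let $\mathcal U$ be a $1/n$-net of $SO(d)$ for the operator norm, with $|\mathcal U|\lesssim n^{|\cE|}$. The candidates are indexed by $\cM=\mathcal H\times\mathcal U$.

\subsection{Selection of the bandwidth and of the axes}

Let $h_{\min}$ have all its off-diagonal entries equal to $1/n$. The overfitting estimator $\hat f_0$ uses the untruncated kernel $k_0=K_{h_{\min}}$, and $f_0=\E\hat f_0$. We select
\begin{equation}\label{pco}
\hat m\in\argmin_{m\in\cM}\big\{\|\hat f_m-\hat f_0\|^2+\pen(m)\big\},\qquad
\pen(m)=\frac2{n^2}\sum_{i=1}^n\langle k_m(\cdot,X_i),k_0(\cdot,X_i)\rangle ,
\end{equation}
and estimate $f$ by $\hat f_{\hat m}$.

\begin{remark}
For kernels depending only on $x^\top y$, this penalty is that of \cite{Pham} with $\lambda=1$, up to an additive constant. Projecting $\hat f_{\hat m}$ on the convex set of square integrable densities can only reduce its $\LL_2$ error. The family $\cM$ has polynomial size in $n$, but the degree grows like $d^2$, and we make no claim of computational efficiency.
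\end{remark}

\section{Rates of convergence}\label{rates}

\subsection{Oracle inequality}

\begin{theorem}\label{oracle}
Let $K$ satisfy Assumption 1, and let $\|f\|_\infty\le B$, $t\ge1$ and $\varepsilon\in(0,1)$. With probability at least $1-18|\cM|e^{-t}$,
\[
\|\hat f_{\hat m}-f\|^2\le(1+\varepsilon)\min_{m\in\cM}\|\hat f_m-f\|^2+C\Big(\|f_0-f\|^2+\frac{t^2}n\Big),
\]
where $C$ depends only on $\varepsilon$, $B$, $K$ and $d$.
\end{theorem}

The remainder does not involve $\|k_0\|_\infty$. This lets us take $h_{\min}$ so small that the bias of $\hat f_0$ is harmless, however rough $f$ is in some planes.

\subsection{Anisotropic classes and minimax rates}

Write $\Delta^q_{e,\theta}f=\sum_{j=0}^q(-1)^{q-j}\binom qj f\circ R_e(j\theta)$.

\begin{definition}
Let $s=(s_e)\in[0,\infty)^{\cE}$, $1\le p<\infty$, $L>0$ and $B>1$. The class $\cN_p(s,L,B)$ consists of the densities $f\le B$ such that, whenever $s_e>0$,
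\[
\big\|\Delta_{e,\theta}^{\lfloor s_e\rfloor+1}f\big\|_p\le L|\theta|^{s_e}\qquad\text{for all }\theta\in\R .
\]
We call $s$ \emph{connected} if the graph $\{e:s_e>0\}$ on $\{1,\dots,d\}$ is connected. In that case $w_{ij}$ denotes the length of the shortest path from $i$ to $j$ in this graph, the edge $e$ having length $1/s_e$.
\end{definition}

When all $s_e$ are equal, this is the usual Nikol'skii smoothness on the sphere \cite{Dai}. By the triangle inequality, $h(r)=(r^{w_{ij}})$ is a bandwidth matrix for $0<r\le1$. The function
\[
F_n(r)=\int_{\Sp}\min\Big\{1,\big(nV_{h(r)}(x)\big)^{-p/2}\Big\}\,\sigma(dx)
\]
is continuous and nonincreasing, and tends to $1$ as $r\to0$. Hence there is a unique $r_n\in(0,1]$ with
\begin{equation}\label{rn}
r_n^p=F_n(r_n).
\end{equation}

\begin{theorem}\label{minimax}
Let $d\ge3$, $1\le p<\infty$, $L>0$, $B>1$, and let $s$ be connected. Then
\[
\inf_{\tilde f}\ \sup_{f\in\cN_p(s,L,B)}\big(\E\|\tilde f-f\|_p^p\big)^{1/p}\asymp r_n ,
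\]
where the infimum is over all estimators. The estimator $\hat f_m$ with $m=(h(r_n),I)$ attains this order.
\end{theorem}

We now solve (\ref{rn}). Let $\cA_k=\{a\in\R_+^d:a_k=0\}$ and $\cA=\bigcup_k\cA_k$. Define
\begin{equation}\label{G}
G(a)=\min_{T\text{ tree}}\Big\{\sum_{e\in T}w_e+\sum_{i=1}^da_i\Big(\deg_T(i)-1-\frac2p\Big)\Big\},\qquad
Q_p=\max_{a\in\cA,\ |a|\le p}G(a).
\end{equation}
Let $P$ be the set of maximizers of $G$ over all of $\cA$. It is a finite union of polytopes, and we denote its dimension by $\kappa$. Consider the condition

\medskip
\textbf{(S)}\quad $P\cap\{|a|<p\}$ is nonempty and has dimension $\kappa$.
\medskip

\noindent Let $\mathcal T\subset\R^{\cE}$ be the convex hull of the indicator vectors of trees. For $z\in\mathcal T$ put $\deg_z(i)=\sum_{e\ni i}z_e$ and $w\cdot z=\sum_ew_ez_e$.

\begin{theorem}\label{explicit}
Let $d\ge3$, $1\le p<\infty$, and let $s$ be connected.
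\begin{itemize}
\item[(i)] For some constant $C$, $\ n^{-1/(2+Q_p)}\lesssim r_n\lesssim n^{-1/(2+Q_p)}(\log n)^C$. Moreover
\[
Q_p=\max_k\ \min_{z\in\mathcal T}\Big\{w\cdot z+p\max_{i\ne k}\Big(\deg_z(i)-1-\frac2p\Big)_+\Big\}.
\]
\item[(ii)] Condition (S) holds whenever $(d-2)\max_ew_e<2$. Under (S),
\[
r_n\asymp\Big(\frac{(\log n)^{2\kappa/p}}{n}\Big)^{1/(2+Q_p)}
\]
and $Q_p=\max_k\min\{w\cdot z:\ z\in\mathcal T,\ \deg_z(i)\le1+2/p\text{ for all }i\ne k\}$.
\item[(iii)] For $p=2$, under (S),
\begin{equation}\label{HK}
Q_2=\min\{w\cdot z:\ z\in\mathcal T,\ \deg_z(i)\le2\text{ for all }i\}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
The integer points in (\ref{HK}) are the Hamiltonian paths. The value (\ref{HK}) is the bound of Held and Karp \cite{Held} for the shortest such path, that is, for the shortest tour after adding a city at distance zero from all others. Their Lagrange multipliers $a_i$ have a statistical meaning here. Under (S), the integral $F_n(r_n)$ is dominated by the points with $|x_i|\asymp r_n^{a_i}$, $a\in P$. The constraint $|a|\le p$ in (\ref{G}) comes from the boundedness of $f$, which makes sets of measure less than $r_n^p$ negligible.
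\end{remark}

\subsection{Adaptation}

\begin{theorem}\label{adapt}
Let $d\ge3$, $p=2$, and let $K$ satisfy Assumption 1. For every connected $s$ with $\max_es_e<\ell$, every $L>0$ and every $B>1$,
\[
\sup_{U\in SO(d)}\ \sup_{f:\ f\circ U\in\cN_2(s,L,B)}\E\|\hat f_{\hat m}-f\|^2\lesssim r_n^2 .
\]
\end{theorem}

The rule (\ref{pco}) uses none of $s$, $L$, $B$ and $U$. By Theorem \ref{minimax}, knowing them would improve the worst-case MISE by at most a constant factor.

\section{Examples}\label{examples}

\textbf{Isotropic smoothness.} If all $s_e$ equal $\alpha$, the star centred at $k$ gives $G(a)\le(d-1)/\alpha-2|a|/p$ on $\cA_k$. Thus $P=\{0\}$, and we recover the rate $n^{-\alpha/(2\alpha+d-1)}$.

\medskip
\textbf{The ordinary sphere.} Let $d=3$ and order the smoothnesses as $s_1\ge s_2\ge s_3\ge0$, with $s_2>0$. The distances are $w_1=1/s_1$, $w_2=1/s_2$ and $w_3=\min(1/s_3,w_1+w_2)$. The three trees have lengths $t_1=w_1+w_2$, $t_2=w_1+w_3$ and $t_3=w_2+w_3$. Number the vertices so that the $i$th tree has centre $i$. Then $G(a)=\lambda-2|a|/p$, where $\lambda=\min_i(t_i+a_i)$ ranges over $[t_1,t_3]$ as $a$ ranges over $\cA$. For given $\lambda$ the best choice is $a_i=(\lambda-t_i)_+$.

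For $p=2$ the maximizers are $\lambda\in[t_1,t_2]$, so (S) always holds. The minimax MISE has order
\[
\Big(\frac{\log n}n\Big)^{2/(2+1/s_1+1/s_2)}\quad\text{if }s_2>s_3,\qquad\qquad n^{-2/(2+1/s_1+1/s_2)}\quad\text{if }s_2=s_3 .
\]
For general $p$, when $w_3<2$, we get
\[
Q_p=w_1+w_2+\Big(1-\frac2p\Big)_+(w_3-w_2)+\Big(1-\frac4p\Big)_+(w_2-w_1).
\]
For distinct smoothnesses the rate then has two elbows, at $p=2$ and $p=4$.

\medskip
In the remaining examples $p=2$, so that $G(a)=\min_T\sum_{ij\in T}(w_{ij}+a_i+a_j)-2|a|$.

\medskip
\textbf{Approximate axial symmetry.} Let $s_{1j}=\alpha>0$, and $s_{ij}=\beta>\alpha$ for $i,j\ge2$. Every Hamiltonian path from $1$ to $j$ is a shortest tree, so $G(a)\le G(0)-a_1-a_j$ for all $j\ge2$, and $P=\{0\}$. For $\beta<\ell$ our estimator has MISE of order at most
\[
n^{-2/(2+1/\alpha+(d-2)/\beta)},
\]
with the axis unknown. For large $\beta$ this is close to the one-dimensional rate.

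In contrast, for $\alpha\ge(d-2)/2$, no nonrandom kernel depending only on $x^\top y$ improves on $n^{-2\alpha/(2\alpha+d-1)}$ over this class. Such a kernel multiplies the harmonics of degree $l$ by a number $\lambda_l$, and its MISE at the uniform density is $\gtrsim\sum_{l\ge1}\lambda_l^2l^{d-2}/n$. Let $Z_l$ be the harmonic of degree $l$ and unit norm depending only on $x_1$. We have $\|Z_l\|_\infty\lesssim l^{(d-2)/2}$ and $\|\partial_{A_e}^qZ_l\|\le l^q$. Hence $1+cl^{-\alpha}Z_l$ belongs to the class for a small $c$, and the squared bias there is at least $c^2(1-\lambda_l)^2l^{-2\alpha}$. Considering the degrees $l\asymp n^{1/(2\alpha+d-1)}$ proves the claim.

\medskip
\textbf{A star.} Let $s_{1j}=\alpha>0$ and let all other $s_e$ vanish. Then
\[
Q_2=\frac{d-1}\alpha+(d-3)\min\Big(\frac1\alpha,2\Big).
\]
The upper bound follows by using in (\ref{G}) the star centred at $1$, or a Hamiltonian path with $1$ in its interior. Equality holds at $a=(\min(1/\alpha,2),0,\dots,0)$. Off the equator $\{x_1=0\}$, the vectors $A_{1j}x$ span the tangent space, which suggests smoothness $\alpha$ in dimension $d-1$. For $\alpha\ge1/2$ the true exponent is that of dimension $2(d-2)$.

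\medskip
\textbf{A fractional optimum.} Let $d=5$, $s_{12}=s_{23}=s_{34}=1$, $s_{14}=s_{25}=s_{35}=1/2$, and let the other $s_e$ vanish. The shortest tree has length $5$ and the shortest Hamiltonian path has length $6$. The average of the trees $\{12,23,34,25\}$ and $\{12,14,34,35\}$ has length $11/2$ and degrees at most $2$, while $G(0,\frac12,\frac12,0,0)=11/2$. Hence $Q_2=11/2$, and the relaxation in (\ref{HK}) cannot be replaced by the integer problem.

\section{Proofs}\label{proofs}

We begin with two propositions. The first controls the smoothing windows and the second controls the bias. For a bandwidth matrix $h$, define
\[
N(M)=\sum_{i,j}\frac{|M_{ij}|}{h_{ij}},\qquad\Gamma(\eta)=\{g\in SO(d):N(g-I)<\eta\}.
\]
The elementary properties of $N$ and $\Gamma$ are collected in Lemma \ref{norm}. Put $\eta_0=\varepsilon_d/8$.

\begin{proposition}\label{geo}
The following hold uniformly in the bandwidth matrix $h$ and in $x\in\Sp$.
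\begin{itemize}
\item[(i)] The image of Lebesgue measure on $[-\varepsilon_d,\varepsilon_d]^{\cE}$ under $t\mapsto R_h(t)x$ has a density $\lesssim1/V_h(x)$.
\item[(ii)] $V_h(gx)\asymp V_h(x)$ for $g\in\Gamma(1/2)$.
\item[(iii)] For each fixed $\eta\in(0,\eta_0]$, $\ \sigma(\Gamma(\eta)x)\asymp V_h(x)$.
\end{itemize}
\end{proposition}

\textbf{Proof of Proposition \ref{geo}.} Set $v_e=h_eA_ex$ and let $T$ attain the maximum in (\ref{V}). By Lemma \ref{det}, $(v_e)_{e\in T}$ is a basis of $x^\perp$ of volume $V_h(x)$, and no $d-1$ of the vectors $v_e$ span a larger volume. By Cramer's rule, every $v_e$ has coordinates in $[-1,1]$ in this basis. Since $N(\sum_ec_eh_eA_e)=2\sum_e|c_e|$, we obtain:
\begin{equation}\label{cramer}
\text{for every skew $A$, the coordinates of $Ax$ are at most $N(A)/2$ in absolute value.}
\end{equation}

Let $t$ lie in the cube. We have $R_h(t)^\top\partial_{t_e}R_h(t)=g^\top(h_eA_e)g$, where $g$ is a partial product of $R_h(t)$. Lemma \ref{norm} gives
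\[
\tfrac12N\big(g^\top h_eA_eg-h_eA_e\big)\le e^{4|\cE|\varepsilon_d}-1\le\frac1{2d}.
\]
Let $J(t)$ be the matrix whose columns are the coordinates of $R_h(t)^\top\partial_{t_e}R_h(t)x$, $e\in T$. By (\ref{cramer}), $J(t)-I$ has norm at most $1/2$ as an operator for the maximum norm. Therefore, if the variables $t_e$ with $e\notin T$ are frozen, the map
\[
\Phi:\ [-\varepsilon_d,\varepsilon_d]^T\to\Sp,\qquad (t_e)_{e\in T}\mapsto R_h(t)x
\]
has Jacobian $V_h(x)|\det J(t)|\asymp V_h(x)$ everywhere.

(i) In the variables $(\cos h_et_e,\sin h_et_e)_{e\in T}$, the equation $\Phi=y$ defines a real algebraic set, with degrees bounded in terms of $d$. Distinct solutions in the cube give distinct points of this set, and these are isolated because the Jacobian does not vanish. Milnor's theorem \cite{Milnor} bounds the number of connected components of a real algebraic set in terms of the degrees and the number of variables. So $\Phi$ is at most $C(d)$-to-one. By the area formula, $\Phi^{-1}(E)$ has Lebesgue measure $\lesssim\sigma(E)/V_h(x)$ for every Borel set $E$. Integrating over the frozen variables gives (i).

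(ii) We have $h_eA_egx=g\,(g^\top h_eA_eg)x$ and $N(g^\top h_eA_eg)\le9/2$. By (\ref{cramer}) and Lemma \ref{det}, $V_h(gx)\lesssim V_h(x)$. The reverse bound follows on using $g^{-1}$.

(iii) If $\max_e|t_e|\le\eta/(4|\cE|)$, then $R_h(t)\in\Gamma(\eta)$. Hence (i) gives $\sigma(\Gamma(\eta)x)\gtrsim V_h(x)$.

For the converse, freeze the variables outside $T$ at $0$. The image of $\Phi$ has measure $\lesssim V_h(x)$, so it suffices to show that it contains $\Gamma(\eta_0)x$. Write $g\in\Gamma(\eta_0)$ as $\exp A$, with $A$ skew and $N(A)\le2\eta_0$. Let $\gamma(t)$ be the coordinate vector of $R_h(t)^\top AR_h(t)x$. By (\ref{cramer}) and Lemma \ref{norm}, its entries are at most $2\eta_0$ in absolute value on the cube. The solution of
\[
t'(\tau)=J(t(\tau))^{-1}\gamma(t(\tau)),\qquad t(0)=0,
\]
has speed at most $4\eta_0=\varepsilon_d/2$ in the maximum norm, so it stays in the cube for $\tau\le1$. The curve $z(\tau)=\Phi(t(\tau))$ satisfies $z'=Az$ and $z(0)=x$. Thus $\Phi(t(1))=gx$. \qed

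\bigskip
Write $W_{e,u}f=\int f\circ R_e(ut)\,K(t)\,dt$. Under Assumption 1,
\[
W_{e,u}f-f=(-1)^{\ell+1}\int\Delta^\ell_{e,ut}f\,K_0(t)\,dt.
\]
Each $W_{e,u}$ has norm at most $\int|K|$ on $\LL_p$. The identity $I-WW'=(I-W)+W(I-W')$, which needs no commutation, therefore gives for a fixed number $q$ of factors
\begin{equation}\label{tele}
\|W_{e_1,u_1}\cdots W_{e_q,u_q}f-f\|_p\lesssim\sum_{j=1}^q\ \sup_{|\theta|\le u_j}\|\Delta^\ell_{e_j,\theta}f\|_p .
\end{equation}
The operator $W_h$ is such a product. The next result shows that smoothness propagates along paths.

\begin{proposition}\label{transfer}
Let $s$ be connected, $\max_es_e<\ell$ and $f\in\cN_p(s,L,B)$. Then $\|\Delta^\ell_{e,\theta}f\|_p\lesssim|\theta|^{1/w_e}$ for all $e\in\cE$ and all $\theta$. Consequently $\|W_hf-f\|_p\lesssim r$ whenever $h_e\le r^{w_e}$ for all $e$.
\end{proposition}

\textbf{Proof of Proposition \ref{transfer}.} The second assertion follows from the first and (\ref{tele}). When $s_e>0$ we have $\|\Delta^\ell_{e,\theta}f\|_p\le2^\ell L|\theta|^{s_e}$. By induction along a shortest path, it suffices to prove the following, for distinct $i,j,k$ and $u,v>1/\ell$. If the bound holds with exponent $1/u$ in the plane $ij$ and $1/v$ in the plane $jk$, then it holds with exponent $1/(u+v)$ in the plane $ik$.

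The matrices $X=A_{ij}$, $Y=A_{jk}$, $Z=A_{ik}$ generate a subgroup $H\cong SO(3)$. For this argument choose $K_0$ smooth with compact support in $(0,\varepsilon_d/\ell)$. For $0<r\le1$ put
\[
a=r^u,\qquad b=r^v,\qquad \mathcal W_r=W_{ij,a}W_{jk,b}W_{ij,a}.
\]
By (\ref{tele}), $\|\mathcal W_rf-f\|_p\lesssim r$.

In the Euler angles $g=e^{\alpha X}e^{\beta Y}e^{\gamma X}$, the Haar measure of $H$ is $dg=\sin\beta\,d\alpha\,d\beta\,d\gamma$. Hence $\mathcal W_r\psi(x)=\int_H\psi(gx)\varphi(g)\,dg$, with the smooth function
\[
\varphi=\frac{K(\alpha/a)K(\beta/b)K(\gamma/a)}{a^2b\sin\beta}.
\]
With $D=(\partial_\alpha-\cos\beta\,\partial_\gamma)/\sin\beta$, the left invariant vector fields associated with $X,Y,Z$ are
\[
\partial_\gamma,\qquad\cos\gamma\,\partial_\beta+\sin\gamma\,D,\qquad-\sin\gamma\,\partial_\beta+\cos\gamma\,D .
\]
Pass to the variables $(\alpha/a,\beta/b,\gamma/a)$. On the support of $\varphi$ they range over a fixed compact subset of $(0,1)^3$. There, the coefficients of $ab$ times each field, and the function $a^2b^2\varphi$, are bounded together with all their derivatives, uniformly in $r$. The support has Haar measure $\lesssim a^2b^2$. So any $\ell$ of these fields applied to $\varphi$ give a function of $\LL_1(H)$ norm $\lesssim(ab)^{-\ell}$.

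Let $|\psi|_\ell$ be the supremum of $\|\partial_{B_1}\cdots\partial_{B_\ell}\psi\|_p$ over $B_1,\dots,B_\ell$ in the unit ball of the span of $X,Y,Z$, these three being declared orthonormal. This seminorm is invariant under $\psi\mapsto\psi\circ g$ for $g\in H$. Putting the derivatives on $\varphi$ or on $\psi$, we get
\[
|\mathcal W_r\psi|_\ell\le C r^{-\ell(u+v)}\|\psi\|_p,\qquad|\mathcal W_r\psi|_\ell\le C|\psi|_\ell .
\]
For $\lambda>1$ and integers $q\ge0$, let $\psi_q=\mathcal W_{\lambda^{-q}}f$ and $y_q=\lambda^{-q(\ell(u+v)-1)}|\psi_q|_\ell$. Decompose $f=(f-\psi_{q-1})+\psi_{q-1}$ and apply the two bounds to the two terms. This gives
\[
y_0\lesssim1,\qquad y_q\le C'\lambda+C\lambda^{1-\ell(u+v)}y_{q-1}.
\]
Fix $\lambda$ so large that the coefficient of $y_{q-1}$ is at most $1/2$. Then $(y_q)$ is bounded, and for $r=\lambda^{-q}$
\[
\|\Delta^\ell_{ik,\theta}f\|_p\le2^\ell\|f-\psi_q\|_p+|\theta|^\ell|\psi_q|_\ell\lesssim r\big(1+(|\theta|/r^{u+v})^\ell\big).
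\]
For $0<|\theta|\le1$ choose $q$ with $r^{u+v}\asymp|\theta|$. For $|\theta|>1$ use $f\le B$. \qed

\bigskip
\textbf{Proof of Theorem \ref{oracle}.} For $m\in\cM\cup\{0\}$ put
\[
\xi_m=\hat f_m-f_m,\quad u_m(x,y)=k_m(x,y)-f_m(x),\quad\Theta_m=\E\|u_m(\cdot,X_1)\|^2,\quad \mathcal L_m=\|\hat f_m-f\|^2,
\]
and $\mathcal R_m=\E\mathcal L_m=\|f_m-f\|^2+\Theta_m/n$. By (\ref{schur}), the quantities $\|f_m\|_\infty$, $\|u_m(\cdot,y)\|_1$ and $\E|u_m(x,X_1)|$ are uniformly bounded. By Schur's test, so are the norms on $\LL_2$ of the operators with kernels $k_m$. For $m\in\cM$ we also have $|u_m|\lesssim n$.

Fix $\theta\in(0,1)$, $m\in\cM$ and $m'\in\{0,m\}$. The kernel $\Psi(y,z)=\langle u_m(\cdot,y),u_{m'}(\cdot,z)\rangle$ is centred in each variable, and
\[
|\Psi|\lesssim n,\qquad\sup_y\E|\Psi(y,X_1)|+\sup_z\E|\Psi(X_1,z)|\lesssim1 .
\]
Moreover $\E\Psi(y,X_1)^2\le B\int\langle u_m(\cdot,y),k_{m'}(\cdot,z)\rangle^2\sigma(dz)\lesssim\|u_m(\cdot,y)\|^2$, so $\E\Psi(X_1,X_2)^2\lesssim\Theta_m$. The symmetrization of $\Psi$ thus satisfies Lemma \ref{ustat} with $c_1\lesssim\sqrt{\Theta_m}$, $c_2\lesssim1$ (Schur's test again), $c_3\lesssim\sqrt n$ and $c_4\lesssim n$. Outside probability $6e^{-t}$,
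\begin{equation}\label{e1}
\frac1{n^2}\Big|\sum_{i\ne j}\Psi(X_i,X_j)\Big|\le\theta\frac{\Theta_m}n+\frac{Ct^2}{\theta n}.
\end{equation}
The function $\langle f_m-f,k_{m'}(\cdot,X_1)\rangle$ is bounded by a constant and has second moment $\lesssim\|f_m-f\|^2$. The variables $\|u_m(\cdot,X_i)\|^2$ lie in $[0,Cn]$ and have mean $\Theta_m$. By Bernstein's inequality, each of the following holds outside probability $2e^{-t}$:
\begin{align}
|\langle f_m-f,\xi_{m'}\rangle|&\le\theta\|f_m-f\|^2+\frac{Ct}{\theta n},\label{e2}\\
\Big|\frac1{n^2}\sum_i\|u_m(\cdot,X_i)\|^2-\frac{\Theta_m}n\Big|&\le\theta\frac{\Theta_m}n+\frac{Ct}{\theta n}.\label{e3}
\end{align}
We work on the event where (\ref{e1})--(\ref{e3}) hold for all $m$ and $m'$. It has probability at least $1-18|\cM|e^{-t}$. Set $\delta=\theta^{-1}(\|f_0-f\|^2+t^2/n)$. Taking $m'=m$ gives $|\mathcal L_m-\mathcal R_m|\le2\theta\mathcal R_m+C\delta$. For $\theta\le1/4$ it follows that $\mathcal R_m\le2\mathcal L_m+C\delta$.

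The criterion in (\ref{pco}) equals $\mathcal L_m+\mathcal L_0-2\Xi_m$, where
\[
\Xi_m=\big(\langle\xi_m,\xi_0\rangle-\tfrac12\pen(m)\big)+\langle f_m-f,\xi_0\rangle+\langle\hat f_m-f,f_0-f\rangle .
\]
The diagonal terms of $\langle\xi_m,\xi_0\rangle$ add up to $\frac12\pen(m)+O(1/n)$, because $f_m$ and $f_0$ are bounded. Using (\ref{e1}) and (\ref{e2}) with $m'=0$, we obtain
\[
|\Xi_m|\le\theta\mathcal R_m+\theta\mathcal L_m+C\delta\le3\theta\mathcal L_m+C'\delta .
\]
Hence $(1-6\theta)\mathcal L_{\hat m}\le(1+6\theta)\mathcal L_m+4C'\delta$ for every $m$. It remains to take $\theta$ small. \qed

\bigskip
\textbf{Proof of Theorem \ref{minimax}.} Take any $\ell>\max_es_e$.

\emph{Upper bound.} By (\ref{schur}), $\E|K_h(x,X_1)|^q\lesssim V_h(x)^{1-q}$ for $q\ge2$. Let $nV_h(x)\ge1$ and $m=(h,I)$. For $p\ge2$, Rosenthal's inequality gives
\[
\E|\hat f_m(x)-W_hf(x)|^p\lesssim(nV_h(x))^{-p/2}+(nV_h(x))^{1-p}\lesssim(nV_h(x))^{-p/2}.
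\]
For $p<2$ the final bound follows from Jensen's inequality. Where $nV_h(x)<1$, the error is $f(x)\le B$. After a rotation we get, for any $m=(h,U)$ and any density $f\le B$,
\begin{equation}\label{risk}
\E\|\hat f_m-f\|_p^p\lesssim\|W_h(f\circ U)-f\circ U\|_p^p+\int\min\{1,(nV_h)^{-p/2}\}\,d\sigma .
\end{equation}
For $m=(h(r_n),I)$ and $f\in\cN_p(s,L,B)$, both terms are $\lesssim r_n^p$, by Proposition \ref{transfer} and (\ref{rn}).

\emph{Lower bound.} Put $r=r_n$, $h=h(r)$ and $\eta=\eta_0/3$. Choose a maximal family of points $x_k$ such that, with $O_k=\Gamma(\eta)x_k$, the sets $O_k\cup(-O_k)$ are pairwise disjoint. It is finite by Proposition \ref{geo}(iii). The set $O_k$ lies within distance $\eta$ of $x_k$, so it does not meet $-O_k$. By maximality and Lemma \ref{norm}, the sets $\pm\Gamma(\eta_0)x_k$ cover the sphere. Set $V_k=V_h(x_k)$ and $\alpha_k=\min\{1,(nV_k)^{-1/2}\}$. Since $V_h$ is even, Proposition \ref{geo}(ii) and (iii) give
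\begin{equation}\label{pack}
\sum_k\alpha_k^pV_k\asymp F_n(r)=r^p .
\end{equation}

We build a bump on $O_k$ by convolution on the group. Let $\chi_0:\R\to[0,1]$ be smooth, with compact support in $(-1,1)$, and equal to $1$ on $[-\frac12,\frac12]$. With $\delta=\eta/(3d^2)$ and $dg$ the Haar measure of $SO(d)$, define
\[
\chi(g)=\prod_{i,j}\chi_0\Big(\frac{(g-I)_{ij}}{\delta h_{ij}}\Big),\qquad
b_k(y)=\frac{\int\chi(g)\,\one\{g^\top y\in\Gamma(\eta/3)x_k\}\,dg}{\int\chi(g)\,dg}.
\]
The function $\chi$ is supported in $\Gamma(\eta/3)$ and equals $1$ on $\Gamma(\delta/2)$. Thus $0\le b_k\le\one_{O_k}$ and $\int b_k\,d\sigma=\sigma(\Gamma(\eta/3)x_k)\asymp V_k$. By H\"older's inequality, $\|b_k\|_p^p\asymp V_k$.

Replacing $y$ by $R_e(\theta)y$ in $b_k$ amounts to replacing $\chi(g)$ by $\chi(R_e(\theta)g)$ in the numerator. On the support of $\chi$ we have $N((h_eA_e)^qg)\le2^{q+1}$ for $q\ge1$. So the derivatives of $\tau\mapsto\chi(R_e(h_e\tau)g)$ at $0$, up to order $\ell$, are uniformly bounded. By Lemma \ref{norm}, $\Gamma(\eta/3)$ and $\Gamma(\delta/2)$ have comparable measures. Therefore
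\begin{equation}\label{bump}
h_e^q\,|\partial_{A_e}^qb_k|\lesssim\one_{O_k},\qquad0\le q\le\ell .
\end{equation}

Let $\beta_k(y)=b_k(y)-b_k(-y)$. These functions have integral zero and disjoint supports. For $\omega_k\in\{0,1\}$ and $0<c\le\min(\frac12,B-1)$, the function
\[
f_\omega=1+c\sum_k\omega_k\alpha_k\beta_k
\]
is a density with values in $[\frac12,B]$. By (\ref{pack}) and (\ref{bump}), $\|\partial_{A_e}^q(f_\omega-1)\|_p\lesssim c\,rh_e^{-q}$. For $s_e>0$ and $q=\lfloor s_e\rfloor+1$ we deduce
\[
\|\Delta_{e,\theta}^qf_\omega\|_p\lesssim c\,r\min\{1,(|\theta|/h_e)^q\}\le c\,rh_e^{-s_e}|\theta|^{s_e}\le c|\theta|^{s_e},
\]
because $w_es_e\le1$. So all $f_\omega$ belong to $\cN_p(s,L,B)$ when $c$ is small.

We finish with Assouad's argument. If $\omega$ and $\omega'$ differ only at $k$, the $\chi^2$ divergence between $f_\omega$ and $f_{\omega'}$ is at most $2c^2\alpha_k^2\|\beta_k\|^2\lesssim c^2/n$. For small $c$, the two laws of the sample are then within $1/2$ in total variation. Given $\tilde f$, let $\tilde\omega_k\in\{0,1\}$ minimize the $\LL_p$ distance on $O_k\cup(-O_k)$ between $\tilde f$ and $1+c\tilde\omega_k\alpha_k\beta_k$. Then
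\[
\|\tilde f-f_\omega\|_p^p\ge(c/2)^p\sum_k\alpha_k^p\|\beta_k\|_p^p\,\one\{\tilde\omega_k\ne\omega_k\}.
\]
When $\omega$ is uniform, each event on the right has probability at least $1/4$. By (\ref{pack}), the average risk is $\gtrsim r^p$. \qed

\bigskip
\textbf{Proof of Theorem \ref{explicit}.} Write $Q=Q_p$ and $\rho=\log(1/r)$. Since $F_n(r)\to0$ for fixed $r$, we have $r_n\to0$, and we may assume that $n$ is large. The function $G$ is concave, piecewise affine and Lipschitz. The star centred at $k$ and the triangle inequality give, respectively,
\begin{equation}\label{coerc}
G(a)\le(d-1)\max_ew_e-\frac{2|a|}p\quad\text{on }\cA_k,\qquad\qquad Q\ge G(0)\ge\max_ew_e .
\end{equation}

Project the sphere radially onto the boundary of $[-1,1]^d$. This changes the surface measure and the homogeneous function $V_h$ by bounded factors. On the faces $|y_k|=1$ substitute $|y_i|=r^{a_i}$, with $a\in\cA_k$. Then $V_{h(r)}(y)=r^{G(a)+2|a|/p}$, and the Jacobian is $\rho^{d-1}r^{|a|}$. Hence
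\begin{equation}\label{laplace}
F_n(r)\asymp\sum_{k=1}^d\rho^{d-1}\int_{\cA_k}\min\Big\{r^{|a|},\big(nr^{G(a)}\big)^{-p/2}\Big\}\,da .
\end{equation}

(i) Let $a^*\in\cA_k$ attain $Q$, with $|a^*|\le p$. Integrating over the cube $a^*+[0,1/\rho]^{d-1}\subset\cA_k$ gives $F_n(r)\ge c\min\{r^p,(nr^Q)^{-p/2}\}$. Fix $\lambda>1$ with $c\lambda^p>1$. Then
\[
r_n^p\ge F_n(\lambda r_n)\ge c\min\{\lambda^pr_n^p,(n\lambda^Qr_n^Q)^{-p/2}\}.
\]
The minimum must be the second term, so $nr_n^{2+Q}\gtrsim1$. In particular $\log(1/r_n)\lesssim\log n$.

For the upper bound take $r=r_n$ and $\delta=d(\log\rho)/\rho$. The region $|a|>p+\delta$ contributes $\lesssim\rho^{d-1}r^{p+\delta}=r^p/\rho$ to (\ref{laplace}). On the remaining region $G\le Q+C\delta$, by the Lipschitz property. Thus $r^p\lesssim\rho^{C'}(nr^Q)^{-p/2}$, which is the upper bound.

Finally, the minimum defining $G$ may be taken over $z\in\mathcal T$, and the expression is affine in each of $a$ and $z$. The minimax theorem on $\{a\in\cA_k:|a|\le p\}\times\mathcal T$ gives the formula for $Q$.

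(ii) By (\ref{coerc}), every $a\in P$ satisfies $|a|\le\frac p2(d-2)\max_ew_e$. This gives the sufficient condition.

Assume (S). Then $Q=\max_{\cA}G$, and linear programming duality on each $\cA_k$ gives the stated formula. Let $P_k=P\cap\cA_k$. Hoffman's bound \cite{Hoffman} says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. So $Q-G(a)\ge c\,\mathrm{dist}(a,P_k)$ on $\cA_k$ if $P_k\ne\emptyset$. If $P_k=\emptyset$, then $Q-G(a)\ge c(1+|a|)$ on $\cA_k$, by (\ref{coerc}). Since $P_k$ is a polytope of dimension at most $\kappa$, (\ref{laplace}) gives
\[
F_n(r)\lesssim\rho^\kappa(nr^Q)^{-p/2}.
\]
By (S), there are $k$ and $\delta>0$ such that the polytope $P'=P_k\cap\{|a|\le p-\delta\}$ has dimension $\kappa$. The set $P'+[0,1/\rho]^{d-1}\subset\cA_k$ has volume $\gtrsim\rho^{\kappa-d+1}$. Integrating over it, we get
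\[
F_n(r)\gtrsim\rho^\kappa\min\{r^{p-\delta},(nr^Q)^{-p/2}\}.
\]
At $r=r_n$ the left side is $r^p$, so for large $n$ the minimum is the second term. Hence $nr_n^{2+Q}\asymp\rho^{2\kappa/p}$, and $\rho\asymp\log n$ by (i).

(iii) The degrees of a tree add up to $2d-2$. For $p=2$, subtracting $c>0$ from every $a_i$ therefore increases $G$ by $2c$. Thus $\max_{\cA}G=\max_{\R_+^d}G$, and duality gives (\ref{HK}). \qed

\bigskip
\textbf{Proof of Theorem \ref{adapt}.} We always have $\|\hat f_m\|^2\le\|\hat f_m\|_\infty\|\hat f_m\|_1\lesssim n$ for $m\in\cM$. So we may assume that $n$ is large, and Theorem \ref{oracle} with $t=\log(18|\cM|n^2)$ yields
\begin{equation}\label{mean}
\E\|\hat f_{\hat m}-f\|^2\lesssim\min_{m\in\cM}\E\|\hat f_m-f\|^2+\|f_0-f\|^2+\frac{(\log n)^2}n .
\end{equation}
Let $\psi=f\circ U\in\cN_2(s,L,B)$ and $r=r_n$. By Theorem \ref{explicit}(i), the last term is $o(r^2)$. Together with (\ref{coerc}), the same theorem gives
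\begin{equation}\label{small}
1/n\lesssim r^{2+w_e}\qquad\text{for all }e.
\end{equation}

We first show that
\begin{equation}\label{mod}
\|\psi\circ g-\psi\|\lesssim r\qquad\text{for }g\in SO(d)\text{ with }\|g-I\|_{\rm op}\lesssim1/n .
\end{equation}
Use $W_{e,u}$ with a smooth $K_0$ and $u=r^{w_e}$. Then $\|W_{e,u}\psi-\psi\|\lesssim r$ by Proposition \ref{transfer} and (\ref{tele}), and $\|\partial_{A_e}W_{e,u}\psi\|\lesssim1/u$. Hence
\[
\|\psi\circ R_e(\theta)-\psi\|\lesssim r+|\theta|r^{-w_e},
\]
which is $\lesssim r$ for $|\theta|\lesssim1/n$, by (\ref{small}). By the inverse function theorem, $g=\prod_eR_e(\theta_e)$ with $|\theta_e|\lesssim1/n$. The triangle inequality gives (\ref{mod}).

Conjugating by $U$ shows that (\ref{mod}) also holds for $f$. Since $\|R_{h_{\min}}(t)-I\|_{\rm op}\lesssim1/n$ on the support of the kernel, we get $\|f_0-f\|\lesssim r$.

It remains to exhibit a good candidate. Choose $U'\in\mathcal U$ within $1/n$ of $U$, and set
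\[
h_{ij}=2^{-\lceil w_{ij}\log_2(1/r)\rceil}.
\]
Rounding up preserves the triangle inequality, so $h$ is a bandwidth matrix. We have $r^{w_e}/2\le h_e\le r^{w_e}$, and (\ref{small}) shows that $h\in\mathcal H$ for large $n$. By (\ref{mod}), $\|f\circ U'-\psi\|\lesssim r$. With Proposition \ref{transfer} and the boundedness of $W_h$, this gives $\|W_h(f\circ U')-f\circ U'\|\lesssim r$. Also $V_h\ge2^{1-d}V_{h(r)}$. By (\ref{risk}) and (\ref{rn}), the candidate $(h,U')$ has MISE $\lesssim r^2$, and (\ref{mean}) completes the proof. \qed

\section{Appendix}

\begin{lemma}\label{det}
Let $x\in\Sp$ and let $T\subset\cE$ have $d-1$ elements. The $(d-1)$-dimensional volume spanned by $(A_ex)_{e\in T}$ is $\prod_i|x_i|^{\deg_T(i)-1}$ if $T$ is a tree, and $0$ otherwise.
\end{lemma}

\textbf{Proof of Lemma \ref{det}.} By continuity we may assume that no $x_i$ vanishes. The vectors are orthogonal to $x$, so the volume is $|\det(x,(A_ex)_{e\in T})|$. Multiply row $i$ by $x_i$. The first column becomes $(x_i^2)_i$, and the column of $ij$ becomes $x_ix_j(\mathbf u_i-\mathbf u_j)$. If $T$ is not a tree, it contains a cycle and these columns are dependent. If it is a tree, take out the factors $x_ix_j$ and add all the other rows to the first, which becomes $(1,0,\dots,0)$. The remaining minor is $\pm1$, as one sees by removing leaves one at a time. \qed

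\begin{lemma}\label{norm}
Let $h$ be a bandwidth matrix. The norm $N$ is submultiplicative, is invariant under transposition, and dominates the operator norm. For rotations $g,g'$ and any matrix $A$,
\begin{gather*}
1+N(gg'-I)\le(1+N(g-I))(1+N(g'-I)),\qquad1+N(e^A-I)\le e^{N(A)},\\
N(g^\top Ag-A)\le\big((1+N(g-I))^2-1\big)N(A).
\end{gather*}
For $0<\eta\le1/2$ we have $\Gamma(\eta)^{-1}=\Gamma(\eta)$ and $\Gamma(\eta)\Gamma(\eta)\subset\Gamma(3\eta)$. Each $g\in\Gamma(\eta)$ equals $e^A$ for a skew $A$ with $N(A)\le2\eta$. The Haar measure of $\Gamma(\eta)$ is $\asymp\eta^{|\cE|}\prod_eh_e$.
\end{lemma}

\textbf{Proof of Lemma \ref{norm}.} By (\ref{adm}),
\[
N(MM')\le\sum_{i,j,k}\frac{|M_{ij}|}{h_{ij}}\frac{|M'_{jk}|}{h_{jk}}\le N(M)N(M').
\]
The other two properties of $N$ hold because $h$ is symmetric and $h_{ij}\le1$. The displayed inequalities follow by expanding the products and the exponential, and they give the inclusion. For $g\in\Gamma(\eta)$, the power series of $\log g$ defines a skew matrix with $N(\log g)\le-\log(1-\eta)\le2\eta$. Conversely, $e^A\in\Gamma(\eta)$ if $A$ is skew and $N(A)\le\eta/2$. On skew matrices of operator norm at most $1$, the exponential is injective with Jacobian bounded above and below. This gives the Haar measure. \qed

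\medskip
The last lemma is the inequality of \cite{Houdre}, in the form given by \cite[Proposition 2.2]{Lerasle}, applied to $\Psi$ and $-\Psi$.

\begin{lemma}\label{ustat}
Let $\Psi$ be bounded and symmetric, with $\E\Psi(y,X_1)=0$ for all $y$. Put $c_1^2=\E\Psi(X_1,X_2)^2$, $c_3^2=\sup_y\E\Psi(y,X_1)^2$ and $c_4=\sup|\Psi|$. Let $c_2$ be the norm of the operator with kernel $\Psi$ on $\LL_2(f\,d\sigma)$. There is an absolute constant $C$ such that, for $t>0$, with probability at least $1-6e^{-t}$,
\[
\Big|\sum_{i\ne j}\Psi(X_i,X_j)\Big|\le C\big(nc_1\sqrt t+nc_2t+\sqrt n\,c_3t^{3/2}+c_4t^2\big).
\]
\end{lemma}

\end{document}
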